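# ON LOCAL UNIQUENESS, THE AUBIN PROPERTY, AND STRONG REGULARITY FOR LIPSCHITZ-CONTINUOUS KKT SYSTEMS IN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study Karush–Kuhn–Tucker systems of optimization problems whose data have Lipschitzian first derivatives. We prove that the Aubin property under canonical perturbations implies strong regularity if the gradient of the Lagrangian is differentiable at the solution itself, or merely along one sequence of scales. With no differentiability assumption on this gradient, the Aubin property implies strong regularity of all nearby solutions for small perturbations outside a closed set of less than full Hausdorff dimension. Both results come from a maximum principle for critical values. This principle needs bounded multipliers but no constraint qualification, and it remains valid if the Aubin property is replaced by inner semicontinuity with totally disconnected sets of stationary points. Under these hypotheses, an isolated stationary point either stays unique under perturbations or splits at least at a linear rate. If it is also a local minimizer, it stays unique.

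## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz-continuous derivatives near $\bar x$. Put $N=n+l+m$. For $\sigma=(a,b,c)\in\mathbb R^N$, the canonically perturbed problem

$$
\text{minimize } f(x)-\langle a,x\rangle\quad\text{subject to } h(x)=b,\ g(x)\le c \tag{1.1}
$$

has the Karush–Kuhn–Tucker (KKT) system

$$
\Psi(x,\lambda,\mu)=a,\quad h(x)=b,\quad \mu\ge0,\quad g(x)\le c,\quad \langle\mu,g(x)-c\rangle=0, \tag{1.2}
$$

where $\Psi(x,\lambda,\mu)=f'(x)+(h'(x))^{\rm T}\lambda+(g'(x))^{\rm T}\mu$. Let $S(\sigma)$ be the solution set of (1.2), and fix $\bar u=(\bar x,\bar\lambda,\bar\mu)\in S(0)$. Three stability properties are of interest.

**Property 1** (Strong regularity). There is a neighborhood $\mathcal U$ of $\bar u$ such that, for $\sigma$ near $0$, the set $S(\sigma)\cap\mathcal U$ is a single point depending Lipschitz-continuously on $\sigma$.

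**Property 2** (Aubin, or pseudo-Lipschitzian, property). There are a neighborhood $\mathcal U$ of $\bar u$ and $\kappa>0$ such that $\operatorname{dist}(u,S(\tilde\sigma))\le\kappa\|\tilde\sigma-\sigma\|$ for all $\sigma,\tilde\sigma$ near $0$ and all $u\in S(\sigma)\cap\mathcal U$.

**Property 3** (Upper Lipschitz stability). There are a neighborhood $\mathcal U$ of $\bar u$ and $\ell>0$ such that, for $\sigma$ near $0$, every point of $S(\sigma)\cap\mathcal U$ lies within $\ell\|\sigma\|$ of a point of $S(0)$ with primal part $\bar x$.

Izmailov, Kurennoy and Solodov [10] showed that Property 3 is equivalent to a local error bound, and to noncriticality of $(\bar\lambda,\bar\mu)$. They mention the pseudo-Lipschitzian property as a much stronger requirement. We ask what this requirement actually yields at their level of smoothness.

For twice continuously differentiable data, Property 2 implies Property 1 by the theorem of Dontchev and Rockafellar [3]. See [15] for nonpolyhedral constraints and [9] for strictly proto-differentiable subgradient mappings. The proof in [3] returns from the linearized system to the nonlinear one by a perturbation argument of Robinson's type [17], which needs *strict* differentiability. For Lipschitzian derivatives the implication is false in general, by an example of Kummer (see [8, 12]). Fusek [7] proved that Property 2 still forces the solution to be isolated if the system is also directionally differentiable.

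If all nearby solutions are known to be isolated, one can appeal to the theory of discrete open mappings (see [14]). In general, however, this is the discreteness problem for Lipschitz quotient mappings, solved in [2] for dimension two. Topology alone does not help: in dimension three, Wilson [21] constructed a noninjective open mapping of a cube that has totally disconnected fibers and is a homeomorphism on the boundary.

We avoid this difficulty by using the values of the objective function, which a general variational problem does not have. Assuming Property 2, we prove the following (Theorem 3.1).

- Property 1 holds if $\Psi(\cdot,\bar\lambda,\bar\mu)$ is differentiable at the single point $\bar x$. More generally, it holds if and only if at least one blow-up limit of the KKT system is injective.
- In any case, all nearby solutions are strongly regular for small $\sigma$ outside a closed set of Hausdorff dimension less than $N$.

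The underlying results, Theorems 2.1–2.3, concern stationary points with multipliers in a fixed compact set. They use no constraint qualification, and they replace Property 2 by a much weaker persistence condition (Definition 2.1). Under this condition, they give local uniqueness for almost every perturbation, and at every local minimizer that is an isolated stationary point. They are nonconvex counterparts of Kenderov's theorem [11] that inner semicontinuous monotone mappings are single-valued.

The proof of Theorem 2.1 develops a remark familiar in symplectic geometry: at a critical point of the difference of two branches of a multivalued potential, the gradients of the branches coincide. Theorem 2.3 is akin to Ball's criterion for strict convexity [1], where local injectivity of the gradient is an assumption. Here it is the conclusion.

We do not decide whether Property 2 implies Property 3 at *every* solution. Nor do we settle the conjecture of Drusvyatskiy, Mordukhovich and Nghia [4] that metric and strong regularity coincide at local minimizers. We show that it can fail only if stationary points accumulate at the minimizer, as in Ward's example [19], and do so at every scale.

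All norms are Euclidean, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. We use four published facts.

**(F1)** Let $\pi$ be a continuous open mapping of a compact metric space onto a metric space, with totally disconnected fibers. Then every arc in the target has a continuous lift starting at any prescribed preimage of its initial point [20, Chapter X].

**(F2)** If $\Gamma$ is compact, $\mathcal H^n(\Gamma)<\infty$, and $\pi:\Gamma\to\mathbb R^{n-1}$ is Lipschitz-continuous, then almost every fiber of $\pi$ has finite $\mathcal H^1$ measure [6, 2.10.25].

**(F3)** A Lipschitz-continuous $\alpha:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. For almost every $a$, it has a nonsingular derivative at every point of $\alpha^{-1}(a)$ [6, 3.1.6, 3.2.3].

**(F4)** Let $\Pi$ be the projection onto a convex polyhedral cone and $M$ a square matrix. If the normal map $d\mapsto M\Pi(d)+d-\Pi(d)$ is open, then it is injective ([18]; see [5, Section 4.3]).

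## 2 Persistent stationary points

Fix a closed ball $O$ centered at $\bar x$ on which $f'$, $h'$ and $g'$ are Lipschitz-continuous, and a compact set $\mathcal B\subset\mathbb R^l\times\mathbb R^m$. Define

$$
X(\sigma)=\{x\in O\mid (x,\lambda,\mu)\in S(\sigma)\text{ for some }(\lambda,\mu)\in\mathcal B\}.
$$

The graph of $X$ is closed. The set $\mathcal B$ may be a small ball around $(\bar\lambda,\bar\mu)$, as in Property 3. Under the Mangasarian–Fromovitz condition it may be chosen to contain all the multipliers for $(\sigma,x)$ near $(0,\bar x)$.

**Definition 2.1** Let $\mathcal N\subset\mathbb R^N\times\operatorname{int}O$ be open. We call $X$ *persistent* on $\mathcal N$ if at least one of the following conditions holds.

**(P1)** For every $((a,b,c),x)\in\operatorname{gph}X\cap\mathcal N$,
$$\operatorname{dist}(x,X(\tilde a,b,c))=o(\|\tilde a-a\|^{1/2})\quad\text{as }\tilde a\to a.$$

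**(P2)** For every such point, $\operatorname{dist}(x,X(\tilde a,b,c))\to0$ as $\tilde a\to a$. In addition, the sets $\{x\in X(\sigma)\mid(\sigma,x)\in\mathcal N\}$ are totally disconnected.

We call $X$ *locally unique* at $(\sigma^0,x^0)\in\operatorname{gph}X$ if some neighborhood of $x^0$ contains at most one point of $X(\sigma)$ for each $\sigma$ near $\sigma^0$.

Any continuous single-valued localization of $X$ satisfies (P2). Thus persistence is necessary for such a localization to exist.

Let $\rho>0$ be a common Lipschitz constant of $\Psi(\cdot,\lambda,\mu)$ on $O$ for $(\lambda,\mu)\in\mathcal B$. Take $x\in X(a,b,c)$, with multiplier $(\lambda,\mu)\in\mathcal B$, and $\tilde x\in X(\tilde a,b,c)$. The function $f+\langle\lambda,h-b\rangle+\langle\mu,g-c\rangle$ equals $f$ at $x$, has gradient $a$ there, and does not exceed $f$ at $\tilde x$. Therefore

$$
f(\tilde x)\ge f(x)+\langle a,\tilde x-x\rangle-\frac\rho2\|\tilde x-x\|^2. \tag{2.1}
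$$

Put
$$t(x,a)=\langle a,x\rangle-f(x).$$
Inequality (2.1), together with the same inequality with the two points interchanged, gives

$$
|t(\tilde x,\tilde a)-t(x,a)-\langle x,\tilde a-a\rangle|\le\|\tilde a-a\|\,\|\tilde x-x\|+\frac\rho2\|\tilde x-x\|^2. \tag{2.2}
$$

Adding the two inequalities gives $\langle\tilde a-a,\tilde x-x\rangle\ge-\rho\|\tilde x-x\|^2$, and hence

$$
\|(\tilde a+2\rho\tilde x)-(a+2\rho x)\|\ge\rho\|\tilde x-x\|. \tag{2.3}
$$

So Minty's change of variables $(x,a)\mapsto a+2\rho x$ is a bi-Lipschitz embedding of the graph of $X(\cdot,b,c)$ into $\mathbb R^n$.

The first step is a sensitivity formula for critical values.

**Lemma 2.1** *Let $X$ be persistent on $\mathcal N$, let $((a,b,c),x)\in\operatorname{gph}X\cap\mathcal N$, and let $\varepsilon>0$. For every $\tilde a$ close enough to $a$ there is $\tilde x\in X(\tilde a,b,c)$ such that*

$$
\|\tilde x-x\|\le\varepsilon,\qquad |t(\tilde x,\tilde a)-t(x,a)-\langle x,\tilde a-a\rangle|\le\varepsilon\|\tilde a-a\|. \tag{2.4}
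$$

*Consequently, let $\chi$ be a function of the parameter that is differentiable at $a$. If $t+\chi$ has a local minimum at $(x,a)$ on the graph of $X(\cdot,b,c)$, then*

$$
x+\chi'(a)=0. \tag{2.5}
$$

**Proof.** Under (P1), choose $\tilde x$ nearest to $x$ and apply (2.2).

Assume (P2). We omit $(b,c)$ from the notation, and take $\varepsilon$ and $\delta$ below small enough to stay in $\mathcal N$. A compact totally disconnected set has a base of relatively open and closed subsets. Hence $x$ has an open neighborhood $W$, contained in its $\varepsilon$-ball, with $X(a)\cap\partial W=\emptyset$. By closedness of the graph, $X(\tilde a)\cap\partial W=\emptyset$ for all $\tilde a$ in a closed ball $D$ of radius $2\delta>0$ centered at $a$. Thus

$$
\Gamma=\{(z,y)\mid y\in D,\ z\in X(y)\cap W\}
$$

is compact. By (P2), the projection $\pi:\Gamma\to D$ is open and has totally disconnected fibers. Its image is nonempty, open and closed in $D$, so it is onto. By (2.3), $\mathcal H^n(\Gamma)<\infty$.

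Fix $\tilde a$ with $0<\|\tilde a-a\|\le\delta$. Apply (F2) to $\pi$ followed by the orthogonal projection along $\tilde a-a$. We obtain $v^k\to0$ such that the preimage of each segment $[a+v^k,\tilde a+v^k]$ has finite $\mathcal H^1$ measure. Choose $x^k\in X(a+v^k)\cap W$ with $x^k\to x$.

By (F1), the $k$th segment has a continuous lift whose primal part $z:[0,1]\to W$ starts at $x^k$. The lift is an arc of finite $\mathcal H^1$ measure, so $z$ has bounded variation. Sum (2.2) over a partition of $[0,1]$. As the mesh tends to zero, so does the sum of the right-hand sides. Hence

$$
t(z(1),\tilde a+v^k)-t(x^k,a+v^k)=\int_0^1\langle z(s),\tilde a-a\rangle\,ds.
$$

Since $\|z(s)-x\|\le\varepsilon$, any accumulation point $\tilde x$ of the endpoints $z(1)$ as $k\to\infty$ satisfies (2.4).

Finally, at a local minimum, (2.4) gives $\langle x+\chi'(a),v\rangle\ge-\varepsilon$ for all unit vectors $v$ and all small $\varepsilon>0$. This proves (2.5). ∎

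Let $(\sigma^0,x^0)\in\operatorname{gph}X$, with $\sigma^0=(a^0,b^0,c^0)$. Let $V$ be an open ball centered at $x^0$, and let $r>0$. We say that $(V,r)$ is *isolating* if, whenever $\|a-a^0\|\le r$,

$$
\{(a,b^0,c^0)\}\times\operatorname{cl}V\subset\mathcal N,\qquad X(a,b^0,c^0)\cap\partial V=\emptyset. \tag{2.6}
$$

By compactness, (2.6) then holds with $(b^0,c^0)$ replaced by any sufficiently close $(b,c)$. If $(\sigma^0,x^0)\in\mathcal N$ and $x^0$ is isolated in $X(\sigma^0)$, then every small $V$ forms an isolating pair with every sufficiently small $r$.

The next theorem is the maximum principle. It says that approximate uniqueness at one scale implies exact uniqueness near the center.

**Theorem 2.1** *Let $X$ be persistent on $\mathcal N$, and let $(V,r)$ be isolating at $(\sigma^0,x^0)$. If*

$$
\operatorname{diam}\,(X(a,b^0,c^0)\cap V)<r/\rho\quad\text{whenever }\|a-a^0\|=r, \tag{2.7}
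$$

*then $X$ is locally unique at $(\sigma^0,x^0)$.*

**Proof.** Suppose that $\sigma^k=(a^k,b^k,c^k)\to\sigma^0$ and that each $X(\sigma^k)\cap V$ contains two distinct points. For large $k$, the set

$$
\mathcal P_k=\{(a,x,\tilde x)\mid\|a-a^0\|\le r,\ x,\tilde x\in X(a,b^k,c^k)\cap V\}
$$

is compact by (2.6). On it consider the gap $\Delta=t(x,a)-t(\tilde x,a)$. By (2.2),

$$
\sqrt{2\rho|\Delta|}\le\rho\|x-\tilde x\|. \tag{2.8}
$$

Take a triple with $x\ne\tilde x$ and $\|a-a^0\|<r$, and set $a_s=a+s(x-\tilde x)/\|x-\tilde x\|$. Apply Lemma 2.1 to both $x$ and $\tilde x$. For any $\varepsilon>0$ and all small $s>0$, we obtain a triple in $\mathcal P_k$ over $a_s$ whose gap satisfies

$$
\Delta_s\ge\Delta+s(\|x-\tilde x\|-2\varepsilon). \tag{2.9}
$$

Order the two points over $a^k$ so that $\Delta\ge0$. By (2.9), after moving $a^k$ by at most $1/k$, we may assume that some triple over $a^k$ has $\Delta>0$.

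Now maximize

$$
\sqrt{2\rho\Delta}-(1-1/k)\|a-a^k\| \tag{2.10}
$$

over the triples in $\mathcal P_k$ with $\Delta\ge0$. The maximum is positive, so $\Delta>0$ at a maximizer $(a,x,\tilde x)$.

Suppose that $\|a-a^0\|<r$. By (2.9) and (2.8), the first term of (2.10) can be increased at a rate arbitrarily close to

$$
\frac{\rho\|x-\tilde x\|}{\sqrt{2\rho\Delta}}\ge1.
$$

The second term changes at a rate of at most $1-1/k$. This contradicts maximality.

Therefore $\|a-a^0\|=r$. Positivity of the maximum and (2.8) give

$$
\rho\|x-\tilde x\|\ge(1-1/k)(r-\|a^k-a^0\|).
$$

Let $k\to\infty$ along a subsequence. We obtain $a$ with $\|a-a^0\|=r$ and two points of $X(a,b^0,c^0)\cap\operatorname{cl}V$ at distance at least $r/\rho$. By (2.6) they lie in $V$, contradicting (2.7). ∎

**Remark 2.1** Let $(\bar\lambda,\bar\mu)$ be noncritical, let $\mathcal B$ and $V$ be small balls around $(\bar\lambda,\bar\mu)$ and $\bar x$, and let $X$ be persistent near $(0,\bar x)$. Theorem 2.1 supplies a lower estimate matching the upper estimate of [10]. Either $X$ is locally unique at $(0,\bar x)$, or

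$$
r/\rho\le\max_{\|a\|=r}\operatorname{diam}\,(X(a,0,0)\cap V)\le2\ell r\quad\text{for every small }r>0.
$$

**Theorem 2.2** *Let $X$ be persistent on $\mathcal N$, and let $\mathcal K\subset\mathcal N$ be compact. Let $E$ be the set of those $\sigma$ for which local uniqueness fails at some $(\sigma,x)\in\operatorname{gph}X\cap\mathcal K$. Then $E$ is compact, and for every $(b,c)$ the set $\{a\mid(a,b,c)\in E\}$ has Lebesgue measure zero.*

**Proof.** Local uniqueness is an open condition on $\operatorname{gph}X$, so $E$ is compact.

Fix $(b,c)$. By (2.3), on the graph of $X(\cdot,b,c)$ we have $x=\xi(p)$, where $p=a+2\rho x$ and $\xi$ is Lipschitz-continuous. Extend $\xi$ to a Lipschitz-continuous mapping on $\mathbb R^n$, and put $\alpha(p)=p-2\rho\xi(p)$. Then $a=\alpha(p)$ on the graph.

Let $a^0$ be a value as in (F3). Take $x^0\in X(a^0,b,c)$ with $((a^0,b,c),x^0)\in\mathcal N$, and put $p^0=a^0+2\rho x^0$. Both $\alpha$ and $\xi$ are differentiable at $p^0$, and $\alpha'(p^0)$ is nonsingular. With $J=\xi'(p^0)(\alpha'(p^0))^{-1}$, it follows that

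$$
x-x^0=J(a-a^0)+o(\|a-a^0\|) \tag{2.11}
$$

as $(x,a)\to(x^0,a^0)$ in the graph. Thus $x^0$ is isolated in $X(a^0,b,c)$, and for small $V$ the diameters in (2.7) are $o(r)$. Theorem 2.1 applies. ∎

At a local minimizer, no assumption on the diameters is needed.

**Theorem 2.3** *Let $X$ be persistent on $\mathcal N$, let $(\sigma^0,x^0)\in\operatorname{gph}X\cap\mathcal N$, and let $x^0$ be a local minimizer of (1.1) for $\sigma=\sigma^0$. Then $X$ is locally unique at $(\sigma^0,x^0)$ in each of the following cases.*

(a) *The point $x^0$ is isolated in $X(\sigma^0)$.*

(b) *For some $\kappa>0$, $\operatorname{dist}(x,X(\sigma^0))\le\kappa\|a-a^0\|$ for all $(x,a)$ near $(x^0,a^0)$ with $x\in X(a,b^0,c^0)$. Moreover, there are $R_k\to0+$ and $\varepsilon_k\to0+$ such that $X(\sigma^0)$ contains no point with $\varepsilon_kR_k<\|x-x^0\|\le R_k$.*

**Proof.** By translating the variables and subtracting an affine function from $f$, we may assume that $x^0=0$, $\sigma^0=0$ and $f(0)=0$. Consider an isolating pair $(V,r)$ such that $f\ge0$ at all feasible points of $V$, and the compact set

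$$
\Lambda=\{(x,a)\mid\|a\|\le r,\ x\in X(a,0,0)\cap V\}.
$$

We first show that the pair can be chosen so that

$$
t(x,a)>-\frac{r^2}{16\rho}\quad\text{for all }(x,a)\in\Lambda\text{ with }\|a\|=r/2. \tag{2.12}
$$

Take $e>\max\{f(x)\mid(x,0)\in\Lambda\}$, and put $\psi(a)=\|a\|/(r-\|a\|)$. Let $\gamma\ge0$ be the least number such that $t+e+\gamma\psi\ge0$ at all points of $\Lambda$ with $\|a\|<r$. It is finite, because $t+e>0$ on $\Lambda$ near $a=0$. Since $\psi=1$ for $\|a\|=r/2$, (2.12) holds as soon as $e+\gamma<r^2/(16\rho)$.

Suppose that $\gamma>0$. Since $\psi\to\infty$ as $\|a\|\to r$, the function $t+e+\gamma\psi$ attains its minimum value zero at some $(x,a)\in\Lambda$ with $0<\|a\|<r$. By (2.5),

$$
x=-\frac{\gamma r}{(r-\|a\|)^2}\,\frac a{\|a\|},\qquad
0\le f(x)=\langle a,x\rangle-t(x,a)=e-\frac{\gamma\|a\|^2}{(r-\|a\|)^2}.
$$

In particular,

$$
\gamma\le r\|x\|,\qquad \gamma\|a\|^2\le er^2. \tag{2.13}
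$$

In case (a), fix $(V,r)$ with $X(0)\cap V=\{0\}$, and let $e\to0+$. If $\gamma$ stayed away from zero along a sequence, the second inequality in (2.13) would give $a\to0$. Then $x\to0$, contradicting the first inequality. Thus $\gamma\to0$, and (2.12) follows.

In case (b), let $V$ have radius $R_k/2$, and put $r=R_k/(4\kappa)$. For large $k$, every $x\in X(a,0,0)\cap\operatorname{cl}V$ with $\|a\|\le r$ is within $\kappa\|a\|\le R_k/4$ of a point of $X(0)$. That point has norm at most $3R_k/4$, and therefore at most $\varepsilon_kR_k$. Hence

$$
\|x\|\le\varepsilon_kR_k+\kappa\|a\|<R_k/2,
$$

so the pair is isolating. By (2.1), $f(x)\le\rho\|x\|^2/2$ on $X(0)$, and we may take $e=\rho\varepsilon_k^2R_k^2$. If $\gamma>0$, then (2.13) yields

$$
\frac\gamma{r^2}\le4\kappa\varepsilon_k+\kappa\frac{\|a\|}r,\qquad
\frac\gamma{r^2}\left(\frac{\|a\|}r\right)^2\le\frac e{r^2}=16\rho\kappa^2\varepsilon_k^2.
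$$

As in case (a), $(e+\gamma)/r^2\to0$. So (2.12) holds for large $k$.

Fix a pair satisfying (2.12). Suppose that $\sigma^j=(a^j,b^j,c^j)\to0$ and that $x^j\ne\tilde x^j$ are points of $X(\sigma^j)$ tending to $0$. Order them so that $t(\tilde x^j,a^j)\le t(x^j,a^j)$. For large $j$, minimize

$$
B_j(x,a)=t(x,a)-t(x^j,a^j)-\langle x^j,a-a^j\rangle+\frac{\|a-a^j\|^2}{4\rho}
$$

over the compact set $\{(x,a)\mid\|a\|\le r/2,\ x\in X(a,b^j,c^j)\cap V\}$.

By (2.12) and closedness of $\operatorname{gph}X$, for large $j$ we have $B_j>0$ at all points of this set with $\|a\|=r/2$. On the other hand, $B_j(\tilde x^j,a^j)\le0=B_j(x^j,a^j)$. So there is a minimizer $(x,a)\ne(x^j,a^j)$ with $\|a\|<r/2$. At this point (2.5) reads $a+2\rho x=a^j+2\rho x^j$, which contradicts (2.3). ∎

**Remark 2.2** By [10, Theorem 2.1] and compactness, assumption (a) holds if all multipliers of $x^0$ that belong to $\mathcal B$ are noncritical. Thus, at such a local minimizer, persistence turns upper Lipschitz stability into uniqueness of the perturbed primal solution.

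**Remark 2.3** The form of the constraints entered only through (2.1) and closedness of the graph. Theorems 2.1–2.3 therefore hold, with the same proofs, in the following settings.

- Only the objective is perturbed, with $(b,c)$ fixed at zero in both the assumptions and the conclusions.
- The constraint is $G(x)-b\in Q$, where $Q$ is any closed convex set in a Euclidean space, $G'$ is Lipschitz-continuous, and the multipliers are restricted to a compact set.
- $X$ is a localization of $(\partial\varphi)^{-1}$, where $\varphi$ is prox-regular and subdifferentially continuous [16]. Here (2.1), with $\varphi$ in place of $f$, is the defining inequality.

In the last setting, suppose that $\partial\varphi$ is metrically regular and that the contingent cone to its graph at the reference point is an $n$-dimensional subspace. Metric regularity forces this subspace to project onto the $a$-space, so (2.11) holds. By Theorem 2.1, $\partial\varphi$ is strongly metrically regular. In [9], this conclusion requires strict proto-differentiability.

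## 3 KKT systems with the Aubin property

Until the examples at the end of this section, we assume Property 2. We begin with some known consequences (cf. [12, Chapter 7]).

Let $A=\{i\mid g_i(\bar x)=0\}$. Add a small positive number to each $\bar\mu_i$, $i\in A$, and change $a$ so that (1.2) remains true. Property 2, applied to this new solution, provides for all small $(b,c)$ a solution with $\mu_A>0$ and $\|x-\bar x\|\le\kappa\|(b,c)\|$. It satisfies $h(x)=b$ and $g_A(x)=c_A$. Hence the derivative of $(h,g_A)$ at $\bar x$ is onto.

Consequently, for $(\sigma,x)$ in a small open neighborhood $\mathcal N$ of $(0,\bar x)$, system (1.2) admits at most one multiplier, and this multiplier depends Lipschitz-continuously on $(\sigma,x)$. Take $\mathcal B$ to be the closed unit ball around $(\bar\lambda,\bar\mu)$. For small $\mathcal N$, it contains all these multipliers, and $X$ satisfies (P1) on $\mathcal N$. In view of Property 2, a solution near $\bar u$, for $\sigma$ near $0$, is strongly regular if and only if $X$ is locally unique at the corresponding point $(\sigma,x)$.

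Following Kojima [13], put $\nu^+=\max\{\nu,0\}$, $\nu^-=\min\{\nu,0\}$, and

$$
K(w)=(\Psi(x,\lambda,\nu^+),\ h(x),\ g(x)-\nu^-),\qquad w=(x,\lambda,\nu)\in\mathbb R^N.
$$

The substitution $\nu=\mu+g(x)-c$ turns (1.2) into $K(w)=\sigma$. Let $\bar w$ correspond to $\bar u$. The mapping $w\mapsto(K(w),x)$ is bi-Lipschitz from an open neighborhood $\mathcal W$ of $\bar w$ onto $\operatorname{gph}X\cap\mathcal N$. After enlarging $\kappa$ and shrinking $\mathcal N$, Property 2 gives

$$
\operatorname{dist}(w,K^{-1}(\sigma))\le\kappa\|K(w)-\sigma\| \tag{3.1}
$$

for all $w\in\mathcal W$ and all $\sigma$ in a neighborhood of $K(\mathcal W)$.

Let $w^k$ belong to a compact subset of $\mathcal W$, and let $r_k\to0+$. The mappings

$$
K_k(d)=\frac{K(w^k+r_kd)-K(w^k)}{r_k} \tag{3.2}
$$

vanish at $0$ and are uniformly Lipschitz-continuous on balls exhausting $\mathbb R^N$. So a subsequence converges locally uniformly. When $w^k=\bar w$ for all $k$, we call any such limit a *blow-up* of $K$ at $\bar w$.

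**Lemma 3.1** *Suppose that the mappings (3.2) converge to $K_0$. Then $K_0$ is open. If $K_0$ is injective, then the solution corresponding to $w^k$ is strongly regular for all large $k$.*

**Proof.** Rescaling (3.1) and passing to the limit, we obtain

$$
\operatorname{dist}(d,K_0^{-1}(\sigma))\le\kappa\|K_0(d)-\sigma\|\quad\forall\,d,\sigma\in\mathbb R^N.
$$

So $K_0$ is open. If it is injective, then

$$
\|d-\tilde d\|\le\kappa\|K_0(d)-K_0(\tilde d)\|\quad\forall\,d,\tilde d\in\mathbb R^N. \tag{3.3}
$$

Write $K(w^k)=(a^k,b^k,c^k)$, and let $V_k$ be the open ball of radius $r_k$ centered at the primal part of $w^k$. Take $a$ with $\|a-a^k\|\le r_k/(2\kappa)$ and $x\in X(a,b^k,c^k)\cap\operatorname{cl}V_k$. Let $w\in\mathcal W$ be the corresponding point. The vectors $d=(w-w^k)/r_k$ are bounded uniformly in $k$, $a$ and $x$. Therefore, uniformly in $a$ and $x$,

$$
K_0(d)=\frac{(a-a^k,0,0)}{r_k}+o(1).
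$$

By (3.3), $\|d\|\le1/2+o(1)$, and any two such vectors for the same $a$ differ by $o(1)$. Thus the pair $(V_k,r_k/(2\kappa))$ is isolating for large $k$, and the diameters in (2.7) are $o(r_k)$. Theorem 2.1 completes the proof. ∎

**Theorem 3.1** *Let $f'$, $h'$ and $g'$ be Lipschitz-continuous near $\bar x$, and let Property 2 hold at $\bar u\in S(0)$.*

(a) *Property 1 holds if and only if at least one blow-up of $K$ at $\bar w$ is injective.*

(b) *Property 1 holds if $\Psi(\cdot,\bar\lambda,\bar\mu)$ is differentiable at $\bar x$. It suffices that, for some matrix $H$ and some sequence $r_k\to0+$,*

$$
\Psi(\bar x+r_k\xi,\bar\lambda,\bar\mu)/r_k\to H\xi\quad\forall\,\xi\in\mathbb R^n. \tag{3.4}
$$

(c) *There are a neighborhood $\mathcal U$ of $\bar u$ and a compact set $E\subset\mathbb R^N$ of Hausdorff dimension less than $N$ such that, for all small $\sigma\notin E$, every solution in $S(\sigma)\cap\mathcal U$ is strongly regular.*

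(d) *Suppose that $\bar x$ is a local minimizer of (1.1) for $\sigma=0$. If Property 1 fails, then there is $\theta\in(0,1)$ such that, for every small $R>0$, this problem has a stationary point with $\theta R<\|x-\bar x\|\le R$.*

**Proof.** (a) Sufficiency is Lemma 3.1 with $w^k=\bar w$. Conversely, under Property 1 the mapping $K$ is bi-Lipschitz near $\bar w$, and so are all its blow-ups.

(b) By (3.4), the blow-up along $\{r_k\}$ is

$$
K_0(\xi,\eta,\zeta)=\big(H\xi+(h'(\bar x))^{\rm T}\eta+(g'(\bar x))^{\rm T}P(\zeta),\ \ h'(\bar x)\xi,\ \ g'(\bar x)\xi-\zeta+P(\zeta)\big).
$$

Here $P$ is the projection onto the polyhedral cone

$$
C=\{\zeta\in\mathbb R^m\mid\zeta_i=0\text{ for }i\notin A,\ \ \zeta_i\ge0\text{ for }i\in A\text{ with }\bar\mu_i=0\}.
$$

After changing the sign of its last two blocks, $K_0$ becomes the normal map for the cone $\mathbb R^n\times\mathbb R^l\times C$ and the matrix

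$$
M=\begin{pmatrix}H&(h'(\bar x))^{\rm T}&(g'(\bar x))^{\rm T}\\-h'(\bar x)&0&0\\-g'(\bar x)&0&0\end{pmatrix}.
$$

It is open by Lemma 3.1, and hence injective by (F4). Now apply (a).

(c) Let $W\subset\mathcal W$ be a closed ball centered at $\bar w$. Let $Z\subset W$ be the compact set of points corresponding to solutions that are not strongly regular. We claim that $Z$ is porous: for some $\beta>0$, every sufficiently small ball centered in $W$, of radius $s$, contains a ball of radius $\beta s$ that misses $Z$.

Otherwise, there are $v^k\in W$ and $s_k\to0+$ such that every point within $s_k/2$ of $v^k$ lies within $s_k/k$ of $Z$. Along a subsequence, the rescalings of $K$ with centers $v^k$ and scales $s_k$ converge to a Lipschitz-continuous mapping $K_\infty$. By (F3), $K_\infty$ is differentiable at some $d^*$ with $\|d^*\|<1/2$. Choose $w^k\in Z$ with $(w^k-v^k)/s_k\to d^*$.

For fixed $j$, the rescalings with centers $w^k$ and scales $s_k/j$ converge locally uniformly to

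$$
d\mapsto j\,\big(K_\infty(d^*+d/j)-K_\infty(d^*)\big).
$$

As $j\to\infty$, these mappings converge locally uniformly to $K_\infty'(d^*)$. A diagonal choice gives a sequence (3.2) with centers in $Z$ and a linear limit. By Lemma 3.1 this limit is open, and hence injective. The same lemma then shows that the centers are eventually outside $Z$, a contradiction.

Porosity provides an integer $q\ge2$ such that, whenever a small cube is divided into $q^N$ equal subcubes, at least one of them misses $Z$. Repeating the subdivision shows that the Hausdorff dimension of $Z$ is at most $\log(q^N-1)/\log q<N$. Since $K$ is Lipschitz-continuous, $E=K(Z)$ has the required properties.

(d) If no such $\theta$ exists, there are $R_k\le1/k$ such that no stationary point satisfies $R_k/k<\|x-\bar x\|\le R_k$. Property 2 supplies the distance estimate required in Theorem 2.3(b). That theorem gives local uniqueness, and hence Property 1. ∎

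Strong regularity implies upper Lipschitz stability. Combining Theorem 3.1 with [10, Corollary 2.1], we obtain the following.

**Corollary 3.1** *Let $f'$, $h'$ and $g'$ be Lipschitz-continuous near $\bar x$ and differentiable at $\bar x$. Then Properties 1 and 2 are equivalent, and each implies Property 3 and noncriticality of $(\bar\lambda,\bar\mu)$.*

*Without differentiability at $\bar x$, Property 2 implies noncriticality and the local error bound at all solutions near $\bar u$, for all small perturbations outside a closed set of Hausdorff dimension less than $N$.*

Three examples show the role of the assumptions.

**Example 3.1** Let $n=1$, $l=m=0$, and $f'(x)=x+2x^2\sin(1/x)$, with $f'(0)=0$. This derivative is Lipschitz-continuous near $0$, and $f''(0)=1$. The origin is a local minimizer and an isolated stationary point, and the linearized equation is uniquely solvable. Yet $f''$ changes sign in every neighborhood of $0$, so local uniqueness fails.

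Thus persistence cannot be omitted from Theorems 2.1 and 2.3. The example also shows that, under pointwise differentiability, strong regularity of the linearization does not by itself pass to the nonlinear system.

**Example 3.2** Let $n=2$, $l=1$, $m=0$, $f(x)=\|x\|^2/2$ and $h(x)=x_1x_2$, and perturb only the objective. For $a=0$, the only stationary point is the minimizer $0$. For $a\ne0$, the stationary points are $(a_1,0)$, with multiplier $a_2/a_1$, if $a_1\ne0$, and $(0,a_2)$, with multiplier $a_1/a_2$, if $a_2\ne0$.

If the multipliers are unrestricted, both (P1) and (P2) hold, but local uniqueness fails at the origin. So boundedness of $\mathcal B$ is essential in Theorem 2.3.

**Example 3.3** This is a variant of Kummer's example. Let $n=2$, $l=m=0$, and $f=s^2\cos3\phi$ in polar coordinates $(s,\phi)$. The gradient is Lipschitz-continuous and positively homogeneous. Away from the origin it does not vanish, and

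$$
\det f''=-14\cos^23\phi-9\sin^23\phi\le-9.
$$

Its winding number is $-2$, so it is a two-sheeted covering of the punctured plane. Since $(f'')^{-1}$ is bounded, lifting segments shows that Property 2 holds at the origin. Every $a\ne0$ has two stationary points, at a mutual distance of order $\|a\|$.

Thus the linear splitting of Remark 2.1 does occur. Moreover, differentiability in Theorem 3.1(b) cannot be replaced by directional differentiability, and minimality cannot be dropped from Theorem 2.3.
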